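\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short complexity proof for an inexact non stationary Tikhonov procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellavia, Donatelli and Riccietti introduced a Lanczos trust-region method for large nonlinear ill-posed least squares problems. Their main theorem states that it drives the gradient norm below $\epsilon$ in $O(\epsilon^{-2})$ iterations. We prove this bound by evaluating the model at one point and applying the mean value theorem once. The proof exploits the upper bound on the radius that the method imposes for the sake of regularization. It needs neither the general Cauchy decrease theorem nor an estimate of the model error, and its hypotheses are weaker than those used in the original proof. Two of the original hypotheses are printed in a weaker form than the one in which they are used, and we show by examples that the printed forms are insufficient.
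\end{abstract}

\section{Introduction}
Given a continuously differentiable map $F$ from an open subset of $\mathbb{R}^n$ to $\mathbb{R}^m$, $m\geq n$, consider the possibly ill-posed problem
\begin{equation}\label{problem}
\min_x f(x)=\frac12\|F(x)-y\|^2,
\end{equation}
and let $x^\dagger$ be one of its solutions. The data are known through a vector $y^\delta$ with $\|y-y^\delta\|\leq\delta$, so a numerical method works with
\[
f_\delta(x)=\frac12\|F(x)-y^\delta\|^2 .
\]

Regularizing iterations for this setting include the Levenberg--Marquardt scheme in \cite{hanke} and the trust-region methods in \cite{bmr,br}. Bellavia, Donatelli and Riccietti \cite{bdr} adapted the elliptical method in \cite{br} to large $n$ by projecting each subproblem onto a Krylov space. Their main theorem, \cite[Theorem 5.1]{bdr}, bounds by $O(\epsilon^{-2})$ the number of iterations needed to obtain $\|\nabla f_\delta\|\leq\epsilon$.

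Bounds of this order for trust-region methods go back to \cite{gst}. Radii proportional to the gradient norm are studied in \cite{fy,gyy}, and the shortest analysis of them that we know is due to Curtis, Lubberts and Robinson \cite{clr}. The proofs in \cite{bdr,clr}, like the recent one in \cite{rb}, rest on two preliminary results. One is the Cauchy decrease theorem, with its two cases, which they quote from \cite{cgt,nw}. The other is a two-sided Taylor estimate of the difference between objective and model. These are combined with a bound on the model Hessians to bound the radius from below. The proof in \cite{bdr}, the only one we know for the method at hand, also estimates a Lanczos coefficient through a singular value decomposition.

In this paper we dispense with these preliminary results. To obtain regularization, the method keeps its radius small relative to the curvature of the model. We observe that this bounds the squared length of the step directly by the predicted reduction, see \eqref{step}. The mean value theorem then shows that a step with a small radius cannot be rejected. The whole argument consists of identity \eqref{norm_s} and the proofs of Lemma \ref{lemma_main} and Theorem \ref{teo}. It never leaves the initial level set, and it does not require the Jacobian to have full rank.

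The tools are classical. The point at which we evaluate the model is the Cauchy point, which is explicit here. The use of the mean value theorem comes from line-search theory \cite{wolfe}, \cite[ch.~3]{nw}. Tracking the ratio of the radius to the gradient norm and then summing the reductions follows \cite{fy,clr}.

Section \ref{sec_prelim} recalls the method and the theorem, and fixes the meaning of two hypotheses. Section \ref{sec_compl} contains the proof. The remaining sections are complements. Section \ref{sec_reg} shortens the derivation of the regularizing estimates in \cite{bdr}, and Section \ref{sec_ex} shows that the theorem fails if either of the two hypotheses is read literally.

\paragraph{Notations}
All norms are Euclidean or spectral. The iterates are $x_k$, whatever the value of $\delta\geq0$, and $J$ is the Jacobian of $F$. We write
\[
J_k=J(x_k),\qquad B_k=J_k^TJ_k,\qquad r_k=F(x_k)-y^\delta,\qquad g_k=\nabla f_\delta(x_k)=J_k^Tr_k,
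\]
and $\mathcal{L}=\{x: f_\delta(x)\leq f_\delta(x_0)\}$. As is implicit in \cite{bdr}, the domain of $F$ contains the segments along which steps are tried. Results in \cite{bdr} are quoted from the arXiv version.

\section{Preliminaries}\label{sec_prelim}
\subsection{Hybrid Lanczos method in \cite{bdr}}
The method stops if $g_k=0$. Otherwise, $\ell_k$ steps of Golub--Kahan bidiagonalization \cite{gk}, started from $g_k$, give a factorization $J_kQ_k=P_kT_k$. Here $T_k\in\mathbb{R}^{\ell_k\times\ell_k}$, the matrices $P_k$ and $Q_k$ have orthonormal columns, and the first column of $Q_k$ is $g_k/\|g_k\|$. With $H_k=T_k^TT_k$, all we need from this process is
\begin{equation}\label{lanczos}
Q_k^TQ_k=I,\qquad Q_kQ_k^Tg_k=g_k,\qquad H_k=Q_k^TB_kQ_k .
\end{equation}
The model is
\[
\Phi_k(w)=f_\delta(x_k)+s_k^Tw+\frac12\|H_kw\|^2,\qquad s_k=H_k^{1/2}Q_k^Tg_k .
\]
By \eqref{lanczos},
\begin{equation}\label{norm_s}
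\|s_k\|=\|J_kQ_kQ_k^Tg_k\|=\|J_kg_k\|,
\end{equation}
and this number is positive because $r_k^TJ_kg_k=\|g_k\|^2$.

Algorithm \ref{algo} is \cite[Algorithm 3]{bdr}, with the radius written as $\Delta_k=\mu\|s_k\|$. The vector called $\tilde s_k$ there is $Q_ks_k$, which has the same norm as $s_k$. The subproblem at Step 3.1 is convex, so solving it is the same as solving the KKT system used in \cite{bdr}.

\begin{algorithm}[ht]
\caption{Iteration $k$ of the method in \cite{bdr}}\label{algo}
Parameters: $\eta,\gamma,q\in(0,1)$ and $0<C_{\min}<C_{\max}$.
\begin{description}
\item[1.] Select $\ell_k\in\{1,\dots,n\}$ and form $Q_k$, $H_k$, $s_k$.
\item[2.] Select $\mu$ with $C_{\min}\leq\mu\leq\min\{C_{\max},\,(1-q)/\|H_k\|^2\}$.
\item[3.] Try a step:\\
3.1 Let $w$ minimize $\Phi_k$ on the ball $\|w\|\leq\mu\|s_k\|$.\\
3.2 Form the step $p=Q_kH_k^{1/2}w$ and the predicted reduction $d=\Phi_k(0)-\Phi_k(w)$.\\
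3.3 If $f_\delta(x_k)-f_\delta(x_k+p)<\eta d$, reject $p$, replace $\mu$ by $\gamma\mu$ and return to 3.1.
\item[4.] Accept the step: $x_{k+1}=x_k+p$.
\end{description}
\end{algorithm}

\subsection{Complexity theorem in \cite{bdr}}
Theorem 5.1 of \cite{bdr} assumes that, near $\mathcal{L}$, the Jacobian is bounded and has full rank, and the gradient is Lipschitz continuous. It also assumes that $f_\delta$ is bounded below, which is automatic, and that a singular value $\varsigma^k_{\ell_k}$ stays above a constant $\varsigma>0$. The conclusion is that $\|g_k\|\leq\epsilon$ within $O(\epsilon^{-2})$ iterations. Two of these hypotheses need comment.

First, the Lipschitz condition is printed for $\nabla f$, but the proof of \cite[Lemma 5.2]{bdr} applies it to $\nabla f_\delta$. We impose it on $\nabla f_\delta$. For $\delta=0$ there is no difference. For $\delta>0$ the condition on $\nabla f$ does not suffice, see Example \ref{ex_lip}.

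Second, the symbol $\varsigma^k_{\ell_k}$ has three meanings in \cite{bdr}. Its only role in the complexity proof is to provide a constant $\varsigma>0$ such that
\begin{equation}\label{sing}
\|J_kg_k\|\geq\varsigma\|g_k\|\quad\text{for all }k .
\end{equation}
We assume just \eqref{sing}, which relates to the three meanings as follows.
\begin{itemize}
\item In the proof of \cite[Lemma 5.2]{bdr}, the symbol takes the place of the smallest nonzero singular value of $J_k$. A lower bound on this gives \eqref{sing}, since $g_k=J_k^Tr_k$ is orthogonal to $\ker J_k$.
\item In the proof of \cite[Lemma 4.1]{bdr}, it is the last singular value of $H_k$. A lower bound $\varsigma^2$ on this gives \eqref{sing}, by \eqref{norm_s} and the definition of $s_k$.
\item In the list of notations, it is the $\ell_k$-th largest singular value of $J_k$. The hypotheses then give \eqref{sing} if $\ell_k=n$. By continuity they also give it, for some $\varsigma$, if the iterates stay in a compact subset of $\mathcal{L}$. In general, however, the theorem is false with this meaning. The best exponent is then $4$ instead of $2$, see Corollary \ref{cor} and Example \ref{ex_sing}.
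\end{itemize}

\section{Theoretical analysis: convergence and complexity}\label{sec_compl}
The analysis has one standing assumption.

\begin{assumption}\label{hp}
There is $L>0$ such that $\|\nabla f_\delta(x)-\nabla f_\delta(\tilde x)\|\leq L\|x-\tilde x\|$ for all $x,\tilde x\in\mathcal{L}$.
\end{assumption}

\begin{lemma}\label{lemma_main}
Let Assumption \ref{hp} hold and let $x_k\in\mathcal{L}$. Every trial at Step 3 satisfies $d\geq\frac{\mu}{2}\|s_k\|^2$, and every rejected trial satisfies $2L\sqrt{\mu}\geq1-\eta$.
\end{lemma}

\begin{proof}
We omit the index $k$. By Step 2, every trial has $\mu\|H\|^2\leq1$. The point $-\mu s$ is feasible at Step 3.1, so
\[
d\geq\mu\|s\|^2-\frac{\mu^2}{2}\|Hs\|^2\geq\frac{\mu}{2}\|s\|^2>0 .
\]
The step therefore satisfies
\begin{equation}\label{step}
\|p\|^2=w^THw\leq\|H\|\,\mu^2\|s\|^2\leq2\sqrt{\mu}\,d .
\end{equation}
Let $\varphi(t)=f_\delta(x+tp)$. Then $\varphi'(0)=g^Tp=s^Tw=-d-\frac12\|Hw\|^2\leq-d$.

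If $p$ is rejected, then $\varphi(1)-\varphi(0)>-\eta d$. By the mean value theorem and the continuity of $\varphi'$, there is a smallest $t\in[0,1]$ with $\varphi'(t)\geq-\eta d$. The function $\varphi$ decreases on $[0,t]$, so $x+tp\in\mathcal{L}$. Assumption \ref{hp} and \eqref{step} now give
\[
(1-\eta)\,d\leq\varphi'(t)-\varphi'(0)\leq L\|p\|^2\leq2L\sqrt{\mu}\,d. \qedhere
\]
\end{proof}

The complexity bound follows by summation. Its constants are
\[
\mu_{\min}=\min\left\{C_{\min},\frac{\gamma(1-\eta)^2}{4L^2}\right\},\qquad
M=\frac{2\,(f_\delta(x_0)-\inf f_\delta)}{\eta\,\mu_{\min}} .
\]

\begin{theorem}\label{teo}
Let Assumption \ref{hp} hold. Then each iteration of Algorithm \ref{algo} ends after finitely many trials, and
\begin{equation}\label{sum}
\sum_k\|J_kg_k\|^2\leq M .
\end{equation}
If \eqref{sing} holds too, then for every $\epsilon>0$ at most $M\varsigma^{-2}\epsilon^{-2}$ iterates have $\|g_k\|>\epsilon$. In particular, $\|g_k\|\leq\epsilon$ is reached in $O(\epsilon^{-2})$ iterations, for any choice of the dimensions $\ell_k$.
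\end{theorem}

\begin{proof}
Let $x_k\in\mathcal{L}$. The first value of $\mu$ is at least $C_{\min}$, and each later one is $\gamma$ times a rejected value. By Lemma \ref{lemma_main}, all of them are at least $\mu_{\min}$. Hence some trial is accepted, and by \eqref{norm_s}
\[
f_\delta(x_k)-f_\delta(x_{k+1})\geq\eta d\geq\frac{\eta\,\mu_{\min}}{2}\|J_kg_k\|^2 .
\]
In particular $x_{k+1}\in\mathcal{L}$, so this holds for every $k$, and summing gives \eqref{sum}. Under \eqref{sing}, each iterate with $\|g_k\|>\epsilon$ contributes more than $\varsigma^2\epsilon^2$ to the sum.
\end{proof}

The consequences drawn in \cite{bdr} follow as well. Global convergence holds for the whole sequence of gradients, with no condition on ranks or singular values.

\begin{corollary}\label{cor}
Let Assumption \ref{hp} hold.
\begin{enumerate}
\item[(i)] At most $2Mf_\delta(x_0)\,\epsilon^{-4}$ iterates have $\|g_k\|>\epsilon$. Thus either the method stops at a stationary point or $g_k\to0$.
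\item[(ii)] If \eqref{sing} holds and $\delta,\bar\tau>0$, the discrepancy principle $\|g_k\|\leq\bar\tau\|J_k\|\delta$ is met within $M\bar\tau^{-2}\varsigma^{-4}\delta^{-2}$ iterations.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), combine \eqref{sum} with $\|g_k\|^4=(r_k^TJ_kg_k)^2\leq2f_\delta(x_0)\|J_kg_k\|^2$. For (ii), note that \eqref{sing} gives $\|J_k\|\geq\varsigma$ whenever $g_k\neq0$, and take $\epsilon=\bar\tau\varsigma\delta$ in Theorem \ref{teo}.
\end{proof}

As for the cost, iteration $k$ uses $O(\ell_k)$ products with $J_k$ and $J_k^T$, and it makes at most $1+\log(C_{\max}/\mu_{\min})/\log(1/\gamma)$ trials.

\begin{remark}
As in \cite{bdr}, the algorithm presupposes that the interval at Step 2 is nonempty. The bound $\|J\|\leq K_J$ assumed there ensures this once $C_{\min}\leq(1-q)/K_J^4$, and we have no other need for it. When it is available, using $\|H\|\leq K_J^2$ in \eqref{step} shows that the second entry of $\mu_{\min}$ can be replaced by $\gamma(1-\eta)/(2LK_J^2)$. The dependence on $C_{\min}$, which is absent from the constant in \cite{bdr}, cannot be removed. Indeed, for $F(x)=x$ and $y^\delta=0$, the choice $\mu=C_{\min}$ gives $x_k=(1-C_{\min})^kx_0$.
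\end{remark}

\section{Theoretical analysis: regularizing properties}\label{sec_reg}
The bound on $\mu$ also shortens the proofs of the projected $q$-condition and of the error estimate, \cite[Lemmas 4.3 and 6.2]{bdr}. The first becomes a triangle inequality. For the second we condense the computation in \cite{bdr}, whose pattern goes back to \cite{hanke}.

Let $m_k(p)=B_kp+g_k$, $e_k=x^\dagger-x_k$ and $E_k=H_kQ_k^T-Q_k^TB_k$. Let $p$ be the accepted step and $\lambda\geq0$ its KKT multiplier, so that $(H_k^2+\lambda I)w=-s_k$.

\begin{lemma}
The vector $u=Q_k^Tm_k(p)$ satisfies $\|u\|\geq q\|g_k\|$, and $\lambda>0$. If $\|Q_k^Tm_k(e_k)\|\leq\|u\|/\theta$ for some $\theta>1$, then
\begin{equation}\label{error}
\|e_{k+1}\|^2-\|e_k\|^2\leq\frac{2\|u\|}{\lambda}\left[\Big(\frac1\theta-1\Big)\|u\|+\|E_k\|\,\|e_k\|\right].
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $k$. By \eqref{lanczos}, $u=Q^Tg+H^{3/2}w$. Since $\|w\|\leq\mu\|H\|^{1/2}\|g\|$, we get $\|u\|\geq(1-\mu\|H\|^2)\|g\|\geq q\|g\|$. Next, $\|H^2w\|\leq(1-q)\|s\|<\|s\|$ excludes $\lambda=0$. The KKT equation reads $\lambda w=-H^{1/2}u$, so $\lambda p=-QHu$. Using $HQ^Tp=Q^TBp$, we find
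\[
\|e-p\|^2-\|e\|^2\leq2p^T(p-e)=\frac2\lambda\,u^THQ^T(e-p)=\frac2\lambda\,u^T\big(Q^Tm(e)-u+Ee\big).
\]
The Cauchy--Schwarz inequality gives \eqref{error}.
\end{proof}

Inequality \eqref{error} is the one reached at the end of the proof of \cite[Lemma 6.2]{bdr}. The statement of that lemma omits the factor $2/\lambda$ in the last term.

\section{Examples on the assumptions}\label{sec_ex}
Both examples satisfy the hypotheses of \cite[Theorem 5.1]{bdr} as literally printed, and both violate its conclusion. The first shows that a lower bound on the $\ell_k$-th largest singular value of $J_k$ cannot replace \eqref{sing}.

\begin{example}\label{ex_sing}
Fix $a\in(0,1]$. Take a smooth function $\psi$ with $\psi(v)=v$ for $v\leq0$, with $\psi(v)=1+v^{-a}$ for $v\geq1$, and with exactly one critical point $v_*$. This point is a maximum, so $\psi(v_*)>2$. Let
\[
F(z,v)=(z,\psi(v),1)^T,\qquad y=y^\delta=0,\qquad x_0=(0,1)^T,\qquad \ell_k=1,\qquad C_{\min}\leq1-q .
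\]
The origin solves \eqref{problem}, and $J$ and $\nabla^2f$ are bounded on $\mathbb{R}^2$. The Jacobian has full rank off the line $v=v_*$, which does not meet $\mathcal{L}$.

Suppose that $x_k=(0,v_k)^T$ with $v_k\geq1$. The largest singular value of $J_k$ is $1$, while $g_k=(0,\psi(v_k)\psi'(v_k))^T$ and $H_k=\psi'(v_k)^2\leq1$. The step is a negative multiple of $g_k$, of length at most $\mu H_k^{1/2}\|J_kg_k\|$. Thus $x_{k+1}=(0,v_{k+1})^T$ with
\[
0<v_{k+1}-v_k\leq\mu\,\psi(v_k)\,|\psi'(v_k)|^3\leq2C_{\max}v_k^{-3-3a}.
\]
In particular $v_{k+1}\leq(1+2C_{\max})v_k$, and the mean value theorem gives
\[
v_{k+1}^{4+3a}-v_k^{4+3a}\leq C:=14\,C_{\max}(1+2C_{\max})^6 .
\]
By induction,
\[
\|g_k\|\geq a\,v_k^{-1-a}\geq a\,(1+Ck)^{-(1+a)/(4+3a)}\quad\text{for all }k .
\]
For small $\epsilon$, reaching $\|g_k\|\leq\epsilon$ takes at least a constant times $\epsilon^{-(4+3a)/(1+a)}$ iterations. The exponent is $7/2$ for $a=1$ and tends to $4$ as $a\to0$. Hence the exponent in Corollary \ref{cor}(i) cannot be lowered.
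\end{example}

The second example shows that $f_\delta$ cannot be replaced by $f$ in Assumption \ref{hp}.

\begin{example}\label{ex_lip}
Let $n=1$ and
\[
h(x)=\int_0^{|x|}\mathrm{e}^{-2t}\,[\log(\mathrm{e}+1/t)]^{-1/4}\,dt .
\]
This function is continuously differentiable and increasing in $|x|$, with $0\leq h\leq1/2$ and $|h'|\leq1$. For $\delta>0$ set
\[
F(x)=\Big(\sqrt{1-h(x)^2}\,\cos x,\ \sqrt{1-h(x)^2}\,\sin x,\ h(x)\Big)^T,\qquad y=0,\qquad y^\delta=(0,0,-\delta)^T .
\]
Then $f$ is constant and $f_\delta=\frac12(1+\delta^2)+\delta h$. Moreover $J^TJ=1-h^2+(h')^2/(1-h^2)$ lies in $[3/4,7/3]$, so $J$ is bounded, has full rank and satisfies \eqref{sing}.

Take $x_0=1$, $\gamma=1/4$, $q=1/2$, $C_{\min}=1/50$ and $C_{\max}=1$. The trial steps are $p=-\mu H_kg_k$. One of them is accepted, since the ratio of actual to predicted reduction tends to $1$ as $\mu\to0$. Step 2 allows every $\mu\in[C_{\min},4C_{\min}]$, so we may choose the first trial step of the form $-2\cdot4^jx_k$ with $j\in\mathbb{Z}$. All later trial steps then have this form, whence $|x_{k+1}|\geq|x_k|/2$. Since $f_\delta(x_k)$ decreases, we have $2^{-k}\leq|x_k|\leq1$, and so
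\[
|g_k|=\delta\,|h'(x_k)|\geq\delta\,\mathrm{e}^{-2}(k+2)^{-1/4}.
\]
For small $\epsilon$, this run needs at least a constant times $\epsilon^{-4}$ iterations.
\end{example}

\section{Conclusions}
The restriction $\mu\|H_k\|^2\leq1-q$ was introduced in \cite{bdr} to enforce the projected $q$-condition. It also reduces the complexity analysis to one evaluation of the model and one application of the mean value theorem. The result is the estimate $\sum_k\|J_kg_k\|^2\leq M$, valid whenever $\nabla f_\delta$ is Lipschitz continuous on the level set. It gives the $O(\epsilon^{-2})$ bound under the singular value condition used in \cite{bdr}, and an $O(\epsilon^{-4})$ bound, with optimal exponent, without that condition.

\end{document}
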